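# Limits of Near-uniform Encoder Outputs for Ergodic Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vellambi, Kliewer and Bloch studied lossy compression of memoryless sources with encoder outputs that are nearly uniform in variational distance. They asked whether their distributed result needs Gács–Körner common information. We examine how far their statements extend to stationary ergodic sources on finite alphabets. The Wyner–Ziv result extends to every such source of positive entropy rate, at all achievable rates up to that entropy rate. The Slepian–Wolf statement does not extend: it fails for a pair of individually i.i.d. sources that share a bit. Without common information, joint near-uniformity can cost an entire source. We construct ergodic pairs for which it forces the two Hamming distortions of every long code to sum to almost one, at any rates, even with a shared seed of any prescribed sublinear length. For a pair built from the Thue–Morse sequence, there is a distortion floor that disappears when any nonconstant i.i.d. common component is added. All the counterexamples have memory, and the memoryless question is not settled here.

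## I. Introduction

A channel code is usually analyzed for uniform, independent messages, so it is useful to know when a source code can supply such messages. The answer depends on how uniformity is measured. Optimal lossless codes have uniform output in the sense of normalized divergence [2], but in general not in variational distance [3]. For memoryless sources a short seed repairs this [4], [5], and lossy compression of a single source needs no seed [6].

Vellambi, Kliewer and Bloch [1] state three seedless results for memoryless sources. The first is that near-uniformity costs nothing in Wyner–Ziv coding. The second says that, given nontrivial Gács–Körner common information, two encoders reading slightly more than $n$ symbols can convey the first $n$ losslessly through jointly near-uniform outputs. The third deduces the analogous statement for distributed lossy compression. The case without common information is left open.

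The Slepian–Wolf theorem holds for all stationary ergodic pairs [14], which makes these the natural class in which to test the three statements. We prove the following.

- <u>*Wyner–Ziv Problem:*</u> For an ergodic source of positive entropy rate, every achievable rate up to the entropy rate is achievable with near-uniform output (Theorem 1).
- <u>*Slepian–Wolf Problem:*</u> The conclusion of [1, Theorem 2] fails, at every rate pair, for an ergodic pair with i.i.d. marginals and one common bit per symbol (Theorem 2).
- <u>*Distributed Lossy Compression Problem:*</u> For ergodic sources, the common information hypothesis of [1, Theorem 3] cannot be dropped, nor replaced by a seed of any prescribed sublinear length. There are pairs for which no long, jointly near-uniform code does appreciably better than silencing one encoder (Theorem 3). For an explicit pair, adding an arbitrarily small i.i.d. common component turns impossibility into achievability (Theorem 4).

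The obstruction in Theorem 3 is the one found in non-ergodic mixtures [7]: neither encoder can tell how the sources are correlated. The task is to reproduce it at every large blocklength within one ergodic process. Our multiscale construction is in the spirit of Shields [8] and of Keane's generalized Morse sequences [9]. Theorem 2 uses a counting argument related to that of Applebaum and Vasudevan for conditional disclosure of secrets [10]. The positive results use homophonic coding [12], rounding at a vertex of a polytope [15], and the masked table of Feige, Kilian and Naor [11].

No proof below relies on [1]. The argument for [1, Theorem 2] appears to have a gap. It draws $2^{n(I(X;Y|U)+\varepsilon/2)}$ candidates from $Q_{X|U}$ and searches them by joint typicality, which singles out one candidate only at rates below $I(X;Y|U)$. We do not resolve the memoryless problem, with or without common information.

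Sections II and III fix the notation and the models. Section IV contains the theorems, and Section V the three lemmas they use.

## II. Notation

Logarithms are to base two, $[\![a,b]\!]=\{a,\dots,b\}$, and $X^n=(X_1,\dots,X_n)$. Sources are two-sided processes on finite alphabets, and $\bar H$ denotes entropy rate. The pmf of $M$ is $Q_M$, and $\mathsf{unif}$ is the uniform pmf on the relevant alphabet. We write $\mathbb V(p,q)=\sum_x|p(x)-q(x)|$ for variational distance and $D_{KL}$ for divergence. Bits are added modulo two.

## III. Problem Definition

Throughout, $(X,Y)$ is jointly stationary and ergodic.

**Definition 1.** Fix a distortion measure with values in $[0,d_{\max}]$. A Wyner–Ziv code maps $X^n$ to $K\in[\![1,N]\!]$ and reconstructs $X^n$ from $(K,Y^n)$. Its rate is $\frac1n\log N$.

The pair $(R,\Delta)$ is *achievable* if, for each $\varepsilon>0$, some code has rate at most $R+\varepsilon$ and expected per-symbol distortion at most $\Delta+\varepsilon$. It is *achievable with near-uniform output* if, for each $\varepsilon>0$ and all large $n$, there is such a code that also has rate at least $R-\varepsilon$ and $\mathbb V(Q_K,\mathsf{unif})\le\varepsilon$.

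**Definition 2.** A distributed code maps $X^n$ to $K\in\mathcal K$ and $Y^n$ to $L\in\mathcal L$, where $\mathcal K$ and $\mathcal L$ are arbitrary finite sets. A decoding function produces $(\hat X^n,\hat Y^n)$ from $(K,L)$. We put
$$\mathsf v=\mathbb V(Q_{KL},\mathsf{unif}),\qquad \Delta_x=\frac1n\sum_i\mathbb P[\hat X_i\ne X_i],\qquad \Delta_y=\frac1n\sum_i\mathbb P[\hat Y_i\ne Y_i].$$

In a *randomized* code, each encoder also has unlimited private randomness. A *$b$-bit seed* is a variable $W$ with at most $2^b$ values, independent of the sources and the private randomness, and known to both encoders and the decoder.

Codes are deterministic and seedless unless stated otherwise.

## IV. Main Results

### A. Near-uniform Wyner–Ziv Coding

**Theorem 1.** *Suppose $\bar H(X)>0$. Every achievable $(R,\Delta)$ with $R\le\bar H(X)$ is achievable with near-uniform output.*

*Proof.* Write $\bar H=\bar H(X)$, fix a small $\lambda>0$, and take a code of rate at most $R+\lambda\bar H/4$ and distortion at most $\Delta+\lambda$. Apply it to as many whole blocks as fit in the first $(1-\lambda)n$ symbols, and ignore the remaining symbols. Put
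$$R'=(1-\lambda)R+\lambda\bar H/2<\bar H,\qquad N=\lceil2^{nR'}\rceil .$$
The number of messages is $o(N)$. Lemma 2 therefore gives a randomized encoder with exactly uniform output on $[\![1,N]\!]$ and distortion at most $\Delta+\lambda+\lambda d_{\max}+o(1)$.

Fix its decoder. The stochastic matrices from $\mathcal X^n$ to $[\![1,N]\!]$ with this output pmf and this distortion form a nonempty polytope. It is defined by nonnegativity and $|\mathcal X|^n+N+1$ linear equations, so a vertex has at most that many nonzero entries. Hence at most $N+1$ rows of a vertex are not point masses.

Since $R'<\bar H$, the Shannon–McMillan theorem shows that any $N+1$ source words have total probability $o(1)$. Replace those rows by point masses. The encoder becomes deterministic, and its output pmf and distortion change by $o(1)$. Now let $\lambda\to0$. ∎

### B. Near-uniform Slepian–Wolf Coding

As in [1, Theorem 2], the encoders now read $m\ge n$ symbols and the decoder must recover the first $n$. Let $P_e$ be the probability that it fails.

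**Theorem 2.** *There are a constant $\varepsilon_0>0$ and a stationary ergodic pair $(X,Y)$ with the following properties.*

1. *Each of $X$ and $Y$ is i.i.d. uniform on $\{0,1\}^3$, and $X_i$ and $Y_i$ have the same first bit. The pair is a stationary function of an i.i.d. process.*
2. *For all $n\le m\le(1+\varepsilon_0)n$, every deterministic code, at any rates, has $\mathsf v+P_e\ge\varepsilon_0$.*

*Proof.* We hide a random function in the block probabilities and show that a good code would give it too short a description.

*The source.* Let $U_i,A_i,B_i,C_i$ be fair bits and let $N_i$ be Bernoulli($p$) with $p=0.49$, all independent. Put $\rho=(1-p)/p$, so that $101/99<\rho<2^{1/16}$.

The *level* of time $i$ is the length of the run of ones in $U$ ending at $i$. For each $j\ge0$, let $F_j$ be a Boolean function of two $2^j$-bit words. At a time of level $j$, set
$$Z_i=C_i+N_i+F_j\big(A_{i-2^j+1}^{\,i},\,B_{i-2^j+1}^{\,i}\big).$$
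Let $X_i=(U_i,A_i,C_i)$ and $Y_i=(U_i,B_i,Z_i)$. Since $C$ masks $Z$, property 1 holds for every choice of the $F_j$. We choose all their values independently and uniformly, and fix a realization below.

*Contexts.* Assume $\varepsilon_0\le1/160$. Let $n$ be large, and take $\ell=2^j$ with $n/8<\ell\le n/4$. Call $D=(X^n,Y^n)$ the *head*, and call the next $m-n$ symbol pairs the *tail*. The tail is *tame* if all its levels are below $j$. This fails with probability at most $\varepsilon_0n/\ell\le8\varepsilon_0$.

Let $I$ be the set of times of level $j$ in $[\![1,n]\!]$. Each time has level $j$ with probability $1/(2\ell)$, and two such events are either disjoint or independent. By Bonferroni's inequality, $I$ meets $[\![\ell+1,2\ell]\!]$ with probability at least $3/8$. Also $\mathbb E|I|\le4$.

Call $U$ *good* if $I$ meets this interval, $|I|\le100$, and the tail is tame. Then $U$ is good with probability at least $1/4$.

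For good $U$, let $i^*$ be the first element of $I$ in the interval, and let $(a,b)$ be the two arguments of $F_j$ at time $i^*$. The *context* $\xi$ consists of:

- the sequences $U$ and $C$;
- all bits of $A$ and $B$ outside $(a,b)$;
- the bits $Z_i$ with $i\in[\![1,m]\!]\setminus I$.

The joint law of $(\xi,a,b)$ does not involve $F_j$. Given $\xi$, the pmf $\omega_\xi$ of $(a,b)$ is the uniform pmf reweighted by at most $n$ factors, each equal to $p$ or $1-p$. Thus
$$\max\omega_\xi\le\rho^n2^{-2\ell}\le2^{-3\ell/2}.\tag{1}$$

For a tame tail $e'$, the conditional probability $w(e')$ of $e'$ given the head depends only on $F_0,\dots,F_{j-1}$ and on the last $\ell$ symbols of $(U,A,B)$ in the head. Since $i^*\le n-\ell$, these symbols are part of $\xi$.

*Choice of the functions.* For tables $\alpha,\beta$ with entries in $\{0,1\}$, and for $\sigma\in\{0,1\}$, put
$$\Phi_\sigma(a,b)=\sum_{e'\text{ tame}}w(e')\,\alpha(e',a)\,\beta(e',\sigma,b).\tag{2}$$
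The tables *predict* the value of $\sigma$ that minimizes $\Phi_\sigma(a,b)$, with ties broken towards $0$. Call $\xi$ *predictable* if some tables predict $F_j(a,b)$ with $\omega_\xi$-probability at least $3/4$.

The tables have at most $3\cdot2^{\ell+5(m-n)}\le3\cdot2^{5\ell/4}$ entries in all. Fix $\xi$ and all the functions other than $F_j$. By (1), Hoeffding's inequality and a union bound, $\xi$ is predictable with probability at most
$$2^{3\cdot2^{5\ell/4}}\exp\big(-2^{3\ell/2}/8\big)$$
over the choice of $F_j$. This bound is summable over $n$ and $m$.

By Fubini's theorem, Markov's inequality and the Borel–Cantelli lemma, we can therefore fix all the functions so that the following holds for every large $n$ and every admissible $m$. With probability at least $1/8$, the sequence $U$ is good and $\xi$ is not predictable.

*The converse.* Given a code, apply Lemma 1 to $D$ and $M=(K,L)$, with $\eta=1/100$ and with $\mathcal E$ the event that the tail is tame. This gives
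$$\mathbb P[(D,M)\text{ is irregular}]\le102(\mathsf v+P_e+8\varepsilon_0).\tag{3}$$

Fix $\xi,a,b$. Complete the head to $d_\sigma$ by setting $Z_{i^*}=C_{i^*}+\sigma$, and $Z_i=0$ at the other times in $I$. Each of the two completions has conditional probability at least $p^{100}$. Let $o_\sigma$ be the resulting pair of outputs.

Let $\alpha(e',a)$ indicate that the $X$-encoder's output is unchanged when the actual tail is replaced by $e'$. Define $\beta(e',\sigma,b)$ in the same way for the $Y$-encoder. In the notation of (2) and Lemma 1,
$$\mu(d_\sigma,o_\sigma)=Q_D(d_\sigma)\,\Phi_\sigma(a,b).$$

The probability $Q_D(d_\sigma)$ is exactly $\rho$ times as large for $\sigma=F_j(a,b)$ as for the other value of $\sigma$. If both completions are regular, their $\mu$-values differ by a factor of at most $101/99<\rho$. In that case the tables predict $F_j(a,b)$ correctly.

In an unpredictable context, the prediction is wrong with probability at least $1/4$. The left side of (3) is therefore at least $p^{100}/32$. For sufficiently small $\varepsilon_0$, this proves property 2 for all large $n$.

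For the finitely many remaining $n$, decrease $\varepsilon_0$ until $m=n$ and until $P_e<\varepsilon_0$ forces the code to be injective on the support of $D$. On the event $U^n=0^n$, flipping $Z_1$ changes the probability of the head. So $Q_{KL}$ has two distinct values that do not depend on the code, and $\mathsf v$ is at least their difference. A last decrease of $\varepsilon_0$ completes the proof. ∎

### C. Near-uniform Distributed Lossy Source Coding

Joint near-uniformity can always be obtained by silencing the $Y$-encoder and applying Theorem 1 to $X$, provided $\bar H(X)>0$. This gives $\Delta_x+\Delta_y\le1+o(1)$. The next theorem shows that essentially nothing better can be guaranteed.

**Theorem 3.** *Let $0<\gamma<1$, and let $b(n)\ge0$ satisfy $b(n)=o(n)$. There are $\delta>0$, an integer $n_0$, and a stationary ergodic pair $(X,Y)$ on a finite alphabet with the following properties.*

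1. *Both sources have positive entropy rate. Every $Q_{X^nY^n}$ is strictly positive, so the Gács–Körner common information is zero at every blocklength.*
2. *Consider any randomized code of length $n\ge n_0$, at any rates, with a $b(n)$-bit seed. If $\mathsf v\le\delta$, or if $D_{KL}(Q_{KL}\|\mathsf{unif})\le b(n)$, then*
$$\Delta_x+\Delta_y\ge1-\gamma.$$

*The alphabet and $\delta$ depend only on $\gamma$.*

*Proof.* The source is a superposition of periodic layers. At any blocklength, the early layers are cheap to describe, while the next few look either independent or identical across the two sources. Neither encoder can tell which case holds. Near-uniformity in the identical case then limits the information available in the independent case.

Put
$$q=\lceil8/\gamma\rceil,\quad J=4q^3,\quad \beta=2qJ,\quad \pi=(\beta+2)^{-J},\quad \delta=\pi/q,\quad \ell_j=q^{\lfloor j/J\rfloor}.$$

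*The layers.* For $j=0,1,\dots$, we choose an integer $r_j$ and a cyclic word $m_j$ of length $p_j$ over $\mathbb F_2^2$. Let $P_j=p_0\cdots p_{j-1}$, with $P_0=1$. Take $r=r_j$ so large that
$$r_j>q^2\ell_{j+1}P_j,\qquad \frac{b(n)+1}{\delta}\le\frac n{\ell_{j+1}}\quad\text{for all }n\ge r_j-2.\tag{4}$$

A de Bruijn sequence of order $r$ is a periodic sequence containing each $r$-letter word once per period. Let $m_j$ be the concatenation of:

- $\beta4^r+r-1$ consecutive letters of such a sequence over $\mathbb F_2^2$;
- $4^r+r-1$ consecutive letters of such a sequence over $\{00,11\}$;
- fewer than $qP_j$ arbitrary letters, so that $p_j\equiv1\pmod{qP_j}$.

Then $p_j\le(\beta+2)4^{r_j}$, the $r_j$ increase, and $q,p_0,p_1,\dots$ are pairwise coprime.

Call the first $\beta4^r$ positions of the first part *split*, and the first $4^r$ positions of the second part *tied*. The $r$ letters starting at a uniform split position are uniform on $(\mathbb F_2^2)^r$. Those starting at a uniform tied position are uniform on $\{00,11\}^r$.

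*The source.* Let $\Theta$ be Haar distributed on the inverse limit $\Omega$ of the groups $\mathbb Z/q^jP_j\mathbb Z$. Regard $G=(\mathbb F_2^2)^J$ as having $J$ tracks. Layer $j$ is the $G$-valued sequence
$$u_j(i)=m_j\Big(\Big\lfloor\frac{(\Theta+i)\bmod\ell_jp_j}{\ell_j}\Big\rfloor\Big),$$
placed in track $j\bmod J$, with zeros in the other tracks. It is constant on *$\ell_j$-blocks*, which are the intervals of length $\ell_j$ starting at times with $\ell_j\mid\Theta+i$.

Let $\phi_j$ be the position of $m_j$ that is read at time $1$. By the Chinese remainder theorem, the $\phi_j$ are uniform, mutually independent, and independent of the residues of $\Theta$ modulo powers of $q$.

Take $Z_1$ uniform on $G$ and independent of $\Theta$, and set
$$Z_i=Z_1+\sum_{j\ge0}\big(u_j(i)-u_j(1)\big).$$
Term $j$ is nonzero with probability at most $|i-1|/\ell_j$, so the sum is almost surely finite.

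To check ergodicity, let $\chi$ be a nontrivial character of $G$. Consider the layers $j$ on whose track $\chi$ is nontrivial, and put $h_j=\ell_jP_j$. These integers tend to $0$ in $\Omega$. The contribution of layer $j$ to $Z_{1+h_j}-Z_1$ is $m_j(\phi_j+P_j)-m_j(\phi_j)$. It is independent of the other contributions, and since $P_j<r_j$, it is uniform given that $\phi_j$ is split. Hence
$$|\mathbb E\chi(Z_{1+h_j}-Z_1)|\le2/(\beta+2),$$
and $Z$ is stationary and ergodic by Lemma 3.

Let $S_i\in\mathbb F_2^J$ collect the first bits of the tracks of $Z_i$, and let $T_i$ collect the second bits. Obtain $X$ from $S$, and $Y$ from $T$, by independently replacing each letter with a uniform one with probability $1/q$. The product of an ergodic process and an i.i.d. process is ergodic, so $(X,Y)$ is ergodic. The noise gives property 1.

We treat this noise as part of the encoders' private randomness and measure errors against $S$ and $T$. This changes each distortion by at most $1/q$.

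*The source at blocklength $n$.* Let $j$ be the least index with $n/\ell_j+2\le r_j$, and put $t=n/\ell_j$. By minimality, $r_{j-1}<n/\ell_{j-1}+2\le qt+2$. Thus $j$ and $t$ tend to infinity with $n$, and (4) gives
$$b(n)+1\le\delta t.\tag{5}$$

Call layers $j,\dots,j+J-1$ *active*. Each track $c$ has one active layer, whose block length $\ell(c)$ is $\ell_j$ or $q\ell_j$. Put
$$D=\sum_c\frac n{\ell(c)}\ge\frac{Jt}q=4q^2t,\qquad \Gamma=\big(W,\ \Theta\bmod q^2\ell_jP_j\big).$$
The variable $\Gamma$ determines all the earlier layers, and all block boundaries for lengths up to $q^2\ell_j$. By (4) and (5), for large $n$,
$$H(\Gamma)\le t+\log r_{j-1}+2r_{j-1}+\log(\beta+2)\le3qt.\tag{6}$$

Put $V_i=Z_i-\sum_{a<j+J}u_a(i)$. In track $c$, this sequence is constant on $q\ell(c)$-blocks. The value $V_1$ is uniform and independent of $\Theta$, and the increments of $V$ involve only later layers. Hence $(V,\Gamma)$ is independent of the positions $\phi_a$ of the active layers.

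Given $\Gamma$, subtract the earlier layers. Then $S^n$ is equivalent to a string with one bit for each track $c$ and each $\ell(c)$-block meeting $[\![1,n]\!]$, and so is $T^n$. Each string has between $D$ and $D+2J$ bits. Each active layer contributes at most $t+2\le r_j$ consecutive letters.

Let $\mathcal S$ be the event that all active positions are split, and $\mathcal T$ the event that all are tied. Both are independent of $\Gamma$, and
$$\mathbb P(\mathcal S)\ge1-2J/\beta=1-1/q,\qquad\mathbb P(\mathcal T)\ge\pi.$$
Given $\Gamma$, the two strings behave as follows.

- Under $\mathcal S$, they are independent and uniform.
- Under $\mathcal T$, each is uniform. Their sum is constant on $q\ell(c)$-blocks in track $c$, so it has entropy at most $D/q+2J$.

In particular, $I_K=I(K;S^n|\Gamma)$ has the same value under $\mathcal S$ and under $\mathcal T$, and so does $I_L=I(L;T^n|\Gamma)$. Below, $O(1)$ terms depend only on $\gamma$.

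*The tied case.* Let $P$ denote probabilities conditional on $\mathcal T$. Since the encoders act separately,
$$\begin{aligned}I_K+I_L&=I_P(K,L;S^n,T^n|\Gamma)+I_P(K;L|\Gamma)\\&\le D+D/q+I_P(K;L|\Gamma)+O(1).\end{aligned}\tag{7}$$

Let $\mathcal B$ be the set of output pairs on which $Q_{KL}>2^t\,\mathsf{unif}$. Either hypothesis gives $Q_{KL}(\mathcal B)\le\delta$. Indeed, $Q_{KL}-\mathsf{unif}\ge Q_{KL}/2$ on $\mathcal B$, so $Q_{KL}(\mathcal B)\le\mathsf v$. Alternatively, the positive part of $\log(Q_{KL}/\mathsf{unif})$ has mean at most $D_{KL}+1$, so Markov's inequality and (5) apply. In both cases $P(\mathcal B)\le\delta/\pi=1/q$.

Consider the information density
$$\imath=\log\frac{P(K,L|\Gamma)}{P(K|\Gamma)P(L|\Gamma)}.$$
It never exceeds $D+2J$, because
$$P(K|L,\Gamma)\le\max_sP(K|S^n=s,\Gamma)\le2^{D+2J}P(K|\Gamma).$$
Outside $\mathcal B$, the inequality $P(K,L|\Gamma)\le Q_{KL}(K,L)/(\pi P(\Gamma))$ gives
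$$\imath\le t+\log\frac1{\pi P(\Gamma)}+\log\Big(1+\frac1{|\mathcal K|P(K|\Gamma)}\Big)+\log\Big(1+\frac1{|\mathcal L|P(L|\Gamma)}\Big).$$
All four terms are nonnegative, and each of the last two has mean at most $1$ by Jensen's inequality. Therefore $I_P(K;L|\Gamma)\le t+H(\Gamma)+D/q+O(1)$. With (6) and (7), this yields
$$I_K+I_L\le D+2D/q+(3q+1)t+O(1).\tag{8}$$

*The split case.* Condition on $\mathcal S$, and let $e_x$ and $e_y$ be the symbol error rates for $S$ and $T$. Here $L$ is independent of $(S^n,K)$ given $\Gamma$, so
$$I_K\ge D-H(S^n|K,L,\Gamma).$$

Divide the tracks into at most two groups according to block length. In a group of $J'$ tracks with block length $\ell$, each block carries $J'$ bits. A correct reconstruction at any one time in the block reveals them. By Fano's inequality, their conditional entropy is at most $1+J'\bar e$, where $\bar e$ is the average error probability over the block.

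There are at most $n/\ell$ complete blocks and two incomplete ones. Summing over blocks and groups gives $H(S^n|K,L,\Gamma)\le2t+e_xD+2J$. The same argument applies to $T^n$, so
$$I_K+I_L\ge(2-e_x-e_y)D-4t-O(1).\tag{9}$$

Since $(3q+5)t\le4qt\le D/q$, inequalities (8) and (9) imply $e_x+e_y\ge1-4/q$ for large $n$. Removing the conditioning and accounting for the noise,
$$\Delta_x+\Delta_y\ge(1-1/q)(1-4/q)-2/q\ge1-\gamma.\qquad∎$$

The proof also shows that $I(X^n;Y^n)\le H(Z^n)=O(t)=o(n)$. The entire loss is thus caused by dependence that does not affect the Slepian–Wolf region.

The condition $b(n)=o(n)$ cannot be relaxed to a seed of small positive rate. For any ergodic pair, encode $X^n$ by Lemma 2 and randomly bin $Y^n$ at rate $\bar H(Y|X)+\varepsilon$, which suffices for decoding [14]. By the leftover hash lemma, all but $2\varepsilon n$ bits of the bin index are nearly uniform given $X^n$. A seed can mask the remaining bits.

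We finish with an explicit pair for which common information decides the answer. Let $\Theta$ be a uniform 2-adic integer, and let $Z_1=(S_1,T_1)$ be uniform on $\mathbb F_2^2$ and independent of $\Theta$. Let $S_i-S_1$ be the parity of the number of even-indexed binary digits in which $\Theta+i$ and $\Theta+1$ differ. Define $T_i$ in the same way using the odd-indexed digits, and write $Z_i=(S_i,T_i)$. Then $S+T$ is the Thue–Morse process.

With $\nu$ denoting the 2-adic valuation, the *jump* at time $i$ is
$$Z_i-Z_{i-1}=\kappa\big(\nu(\Theta+i)\big),\tag{10}$$
where $\kappa$ has period four and $\kappa(0),\dots,\kappa(3)=(1,0),(1,1),(0,1),(0,0)$. Note that $\kappa(a+2)-\kappa(a)=(1,1)$ for every $a$.

For each $a$, the difference $Z_{1+2^a}-Z_1$ takes its four values with probabilities $8/15$, $4/15$, $2/15$ and $1/15$. So $Z$ is ergodic by Lemma 3. Put $X_i=(S_i,X_i')$ and $Y_i=(T_i,Y_i')$, where the $X_i'$ and $Y_i'$ are fair bits, independent of each other and of $Z$.

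**Theorem 4.** *For this pair the following hold.*

1. *Every seedless randomized code of length $n\ge100$, at any rates, satisfies*
$$\mathsf v+64(\Delta_x+\Delta_y)\ge1/1260.$$
2. *Let $U$ be any i.i.d. finite-alphabet process independent of $(X,Y)$, with $H(U_1)>0$. The sources $(X,U)$ and $(Y,U)$ admit deterministic codes whose rates tend to $(1+H(U_1),1)$ and for which $\mathsf v,\Delta_x,\Delta_y\to0$.*

*Proof of 1.* Treat $X'$ and $Y'$ as private randomness. Choose $\ell=2^j$ with $4/3\le n/\ell<8/3$, so that $\ell\ge64$. Call an integer $u$ *admissible* if both $u$ and $n-\ell-u$ lie in $[\ell/12,\ell]$. There are at least $\lfloor\ell/6\rfloor\ge\ell/7$ admissible values.

Let $E_u$ be the event $\ell\mid\Theta+u+1$. On $E_u$, the window $[\![1,n]\!]$ consists of three pieces of lengths $u$, $\ell$ and $n-\ell-u$. All jumps inside the pieces are determined by $u$.

We claim that a word $z$ arising on $E_u$ arises only on $E_u$, and that it differs from every other possible word in at least $\ell/12$ positions. Let $z$ come from $\theta\in E_u$, and let $z'$ come from any $\theta'$. If $\theta'\in E_u$, then $z-z'$ is constant on each piece, as required.

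Otherwise $a=\nu(\theta-\theta')<j$. By (10), $z-z'$ is constant on $2^a$-blocks. It changes value wherever $\nu(\theta+i)=a+1$, since there $\nu(\theta'+i)=a$. At each such time it is therefore nonzero on one of the two adjacent $2^a$-blocks. There are two cases.

- If $a+1<j$, this accounts for a quarter of the middle piece.
- If $a+1=j$, one of the two boundaries between pieces has valuation exactly $j$. Each adjacent block meets the window in at least $\ell/12$ positions.

This proves the claim.

Fix an admissible $u$ and a value of $Z_1$. Consider the four words on $E_u$ whose first boundary jump is $\kappa(j)$ and whose second is $\kappa(j+v)$, for $v=0,1,2,3$. They are the corners of a square $\{s_0,s_1\}\times\{t_0,t_1\}$.

On $E_u$, one boundary has valuation $j$, and it is equally likely to be either one. The other has valuation $j+w$ with probability $2^{-w}$, for $w\ge1$. The four corners thus have probabilities
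$$\frac{2}{120\ell},\quad\frac{8}{120\ell},\quad\frac{4}{120\ell},\quad\frac{2}{120\ell}.\tag{11}$$
The diagonals of the square are $v\in\{0,2\}$ and $v\in\{1,3\}$. The products of the probabilities along the two diagonals differ by a factor of $2$.

Let $D=Z^n$ if this word is a corner of one of these squares, and let $D=*$ otherwise. By the claim, $D$ can be read off any reconstruction with fewer than $\ell/24$ wrong positions. By Markov's inequality, this fails with probability at most $64(\Delta_x+\Delta_y)$. Apply Lemma 1 with $M=(K,L)$, $\eta=1/10$ and $\mathcal E$ the sure event:
$$\mathbb P[(D,M)\text{ is irregular}]\le12\big(\mathsf v+64(\Delta_x+\Delta_y)\big).\tag{12}$$

For a given square, independently draw outputs $K_0,K_1$ from the inputs $s_0,s_1$, and outputs $L_0,L_1$ from $t_0,t_1$. At the corner $(s_a,t_b)$,
$$\mu\big((s_a,t_b),(K_a,L_b)\big)=Q(s_a,t_b)\,Q(K_a|s_a)\,Q(L_b|t_b).$$
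The encoder factors cancel in the ratio of the two diagonal products, so this ratio is still $2$. Since $2>(11/9)^2$, at least one corner is irregular.

The conditional probabilities of irregularity at the four corners therefore sum to at least one. There are at least $4\ell/7$ disjoint squares, so by (11) the left side of (12) is at least $(4\ell/7)/(60\ell)=1/105$. ∎

*Proof of 2.* Let $2^{j-1}<n\le2^j$. Given $\Theta\bmod2^j$, only $Z_1$ and at most one jump are undetermined. This leaves at most $16$ words $Z^n$, so there are at most $32n$ in all.

Suppose $\nu(\theta-\theta')=a\le j-4$. Some $i\in[\![2,n]\!]$ has $\nu(\theta+i)=a+2$, and at that time the jumps produced by $\theta$ and $\theta'$ differ in both coordinates. Thus each of $S^n$ and $T^n$ determines $\Theta\bmod2^{j-3}$, and each is compatible with at most $128$ values of the other. We can therefore greedily color the possible values $s$ of $S^n$ with $2^{14}$ colors $c(s)$, so that values compatible with the same $T^n$ have different colors.

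Put $w=\lceil2\log n\rceil$. Suppose for now that the encoders are randomized and share independent uniform pads $W_c\in\mathbb F_2^w$, one per color, which the decoder does not know.

- The $X$-encoder uses Lemma 2 to encode $S^n$ as a uniform word $H_0\in\mathbb F_2^w$. It sends $H_0$ and $W_{c(S^n)}$.
- For each $s$ compatible with $T^n$, the $Y$-encoder encodes $T^n$ as a word $H_s\in\mathbb F_2^w$, using Lemma 2 for the pmf $Q_{T^n|S^n=s}$. It sends a table with $H_s+W_{c(s)}$ in position $c(s)$, and $W_c$ in every unused position $c$.
- The decoder recovers $S^n$, unmasks $H_{S^n}$, and recovers $T^n$. Its error probability is $O(1/n)$.

The table is uniform and independent of $(S^n,H_0,H_{S^n})$. The word $H_{S^n}$ is uniform given $(S^n,H_0)$. The transmitted pad is a table entry minus $H_{S^n}$, so it is uniform given $H_0$ and the table. The outputs are thus exactly jointly uniform, and they have $O(\log n)$ bits.

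We obtain the randomness from the last $\lceil\sqrt n\rceil$ symbols of $U$, $X'$ and $Y'$. An i.i.d. source yields asymptotically uniform bits at every rate below its entropy [7, Theorem 2.2.2], so $U$ supplies the pads. Each private choice has $2^{O(\log n)}$ outcomes, so by Lemma 2 it can be simulated from $X'$ or $Y'$. The total variational error is $o(1)$.

The remaining bits of $X'$ and $Y'$ are sent uncoded. The $X$-encoder describes the remaining symbols of $U$ using Theorem 1, with trivial side information, rate tending to $H(U_1)$, and vanishing Hamming distortion. These three parts are independent of each other and of the part constructed above, which proves the assertion. ∎

## V. Required Results

**Lemma 1.** *Let $D$ and $M$ be finite random variables, with $M\in\mathcal M$ and $\mathbb V(Q_M,\mathsf{unif})\le\mathsf v$. Suppose an event $\mathcal E$ and a function $h$ satisfy $\mathbb P[\mathcal E,\ D=h(M)]\ge1-e$. Put*
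$$\mu(d,o)=\mathbb P[\mathcal E,\ D=d,\ M=o].$$
*For $\eta>0$, call $(d,o)$ regular if $\big||\mathcal M|\mu(d,o)-1\big|\le\eta$, and irregular otherwise. Then*
$$\mathbb P[(D,M)\text{ is irregular}]\le(2+1/\eta)(\mathsf v+e).$$

*Proof.* Let $\mu'(o)=\mu(h(o),o)$ and $g(o)=\big|\mu'(o)-1/|\mathcal M|\big|$. We have $\mu'\le Q_M$, and $\mu'$ has total mass at least $1-e$. Hence $\sum_og(o)\le\mathsf v+e$.

If $(h(o),o)$ is irregular, then $\mu'(o)\le1/|\mathcal M|+g(o)\le(1+1/\eta)g(o)$. Sum over these $o$, and add $e$ for the outcomes not counted by $\mu'$. ∎

The next lemma is homophonic coding [12], in the form of a coupling.

**Lemma 2.** *Let $A$ take at most $m$ values, and let $N\ge1$. There are a function $h$ and a coupling of $A$ with a uniform $H\in[\![1,N]\!]$ such that $\mathbb P[h(H)\ne A]\le m/N$.*

*Proof.* Assign $\lfloor NQ_A(a)\rfloor$ points to each value $a$, and on those points put $h(H)=A=a$. Fewer than $m$ points remain. Couple them arbitrarily with the remaining mass of $A$. ∎

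The last lemma is a form of Anzai's criterion for skew products [13].

**Lemma 3.** *Let $\Theta$ be Haar distributed on an inverse limit $\Omega$ of groups $\mathbb Z/N_j\mathbb Z$, where $N_j\mid N_{j+1}$. Let $G$ be a finite abelian group and let $\psi:\Omega\to G$ be measurable. Take $Z_1$ uniform on $G$ and independent of $\Theta$, and put $Z_{i+1}=Z_i+\psi(\Theta+i)$.*

*Then $Z$ is stationary. It is ergodic if, for every nontrivial character $\chi$ of $G$, there are positive integers $h\to0$ in $\Omega$ along which*
$$\limsup|\mathbb E\chi(Z_{1+h}-Z_1)|<1.$$

*Proof.* The map $(\omega,z)\mapsto(\omega+1,z+\psi(\omega))$ preserves the product of the Haar measures, which gives stationarity.

Expand an invariant $L^2$ function as $\sum_\chi f_\chi(\omega)\chi(z)$. Invariance means that $f_\chi(\omega+1)\chi(\psi(\omega))=f_\chi(\omega)$. Translation by $1$ is ergodic on $\Omega$, so the coefficient of the trivial character is constant, and each $|f_\chi|$ equals a constant $c_\chi$. Iterating the identity gives
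$$c_\chi^2\,\mathbb E\chi(Z_{1+h}-Z_1)=\mathbb E\big[f_\chi(\Theta)\overline{f_\chi(\Theta+h)}\big].$$
As $h\to0$, the right side tends to $c_\chi^2$, by continuity of translation in $L^2$. The hypothesis forces $c_\chi=0$ for every nontrivial $\chi$, so the invariant function is constant. ∎
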